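# A Logarithmic Law for the Positive Eigenvalues of Cohesion Matrices in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Liao, Chen and Liou attach a *cohesion matrix* to every finite metric space, and they use it as a kernel for clustering although it may have negative eigenvalues. This raises a question:

> How few positive eigenvalues can a cohesion matrix have?

We prove that a metric space whose cohesion matrix has $p$ positive eigenvalues contains at most $3^p$ points. For $n$ points, the answer therefore lies between $\log_3 n$ and $\lceil\log_2 n\rceil$. The classical Danzer–Grünbaum bound $2^p$ assumes that there are no negative eigenvalues, and its recent extension by Gomi loses a factor of two for each of them. Our bound does not depend on their number. It also shows that the distance matrix of every $n$-point metric space has at least $\log_3 n$ negative eigenvalues. We then turn to a second question:

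> What happens between the $K$-sets objective and the $K$-means objective?

When all distances are raised to a power $s\in[1,2]$, the least possible number of positive eigenvalues is $\Theta(1+(2-s)\log n)$, with absolute constants in both directions.

## I. Introduction

Kernel methods for clustering treat a symmetric matrix as a table of inner products. A matrix computed from distances is often indefinite. It then describes points in a pseudo-Euclidean space, with one positive coordinate for each positive eigenvalue and one negative coordinate for each negative eigenvalue [2], [3]. The usual remedies are to delete the negative coordinates or to shift the spectrum [3], [4].

Chang, Liao, Chen and Liou [1] showed that their $K$-sets algorithm needs neither remedy. It runs as a sequential kernel $K$-means algorithm on the cohesion matrix of a metric, and the triangular inequality alone makes it converge. They also exhibited a five-point cohesion matrix with a negative eigenvalue. Since the triangular inequality takes over the role of positive semi-definiteness in their theory, one would like to know how much positivity it actually forces.

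Let $n$ be the number of points, and let $p$ and $q$ be the numbers of positive and negative eigenvalues. When $q=0$, the metric is the squared Euclidean distance on a subset of $\mathbb R^p$ without obtuse angles. Danzer and Grünbaum [5] proved that such a set has at most $2^p$ points.

The work closest to ours is that of Gomi [6], who studies $p$ and $q$ under the name *excess inertia*. That paper lists all possibilities for $n\le 9$, finds the largest $n$ for each pair $(p,q)$ with $p\le3$, and extends the argument of [5] to prove
$$n\le 2^{p+q}.\tag{1}$$
Using the acute sets of Gerencsér and Harangi [7], it also gives spaces in which $q$ is exponential in $p$. However, a generic metric has $p+q=n-1$, and then (1) places no restriction on $p$. We know of no earlier bound on $n$ in terms of $p$ alone for $p\ge4$.

Three other lines of work are related.

- For graphs, Graham and Lovász [8] asked whether a distance matrix can have more positive than negative eigenvalues, and Azarija [9] showed that it can.
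- Matrices that are entrywise close to the identity have at least logarithmic rank [10]. As in (1), eigenvalues of both signs are counted.
- Powers $d^s$ of a metric are used in clustering [11], and the signs of the eigenvalues for $s=2$ are studied in [12]. For $s<2$, Le Donne, Rajala and Walsberg [13] bounded, by a Ramsey-type argument, the size of a space for which $d^{s/2}$ embeds isometrically in a normed space of given dimension. In our setting this covers only the case without negative eigenvalues.

Section II takes up the question:

> How few positive eigenvalues can a cohesion matrix have?

Theorem 4 replaces (1) by $n\le3^p$. This determines the answer up to the factor $\log_23<1.59$ and rounding. The tool is a packing lemma for indefinite forms. In Section III, the same lemma shows that $K$ well separated groups force $\Omega(\log K)$ *large* eigenvalues (Theorem 7).

Section IV takes up the second question:

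> What happens between the $K$-sets objective and the $K$-means objective?

Theorem 11 shows that the logarithmic law holds for every exponent $s<2$, and that its coefficient vanishes linearly as $s\to2$.

Table I collects the notation. The longer proofs are in the appendices.

**Table I. List of notations**

| Symbol | Meaning |
|---|---|
| $\Omega$, $n$ | The set of data points and its size |
| $d$, $D$ | The metric and its matrix |
| $\bar d(S_1,S_2)$ | The mean of $d(x,y)$ over $(x,y)\in S_1\times S_2$ |
| $H=I-\frac1n\mathbf 1\mathbf 1^T$ | The centering matrix |
| $\Gamma=-HDH$ | The cohesion matrix |
| $p$, $q$ | The numbers of positive and negative eigenvalues of $\Gamma$ |
| $\mathbf e_x$ | The unit vector of the point $x$ in $\mathbb R^\Omega$ |
| $\langle u,v\rangle$, $\Phi(u)=\langle u,u\rangle$ | A symmetric bilinear form, possibly indefinite, and its quadratic form |
| $\Vert\cdot\Vert$ | The Euclidean norm |

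## II. Positive eigenvalues of a cohesion matrix

### A. The cohesion form

Throughout, $\Omega$ has $n\ge2$ points and $d$ is a metric with $d(x,y)>0$ for $x\ne y$. (If zero distances are allowed, as in [1], Theorem 4 holds with coinciding points counted once.) Eigenvalues are counted with multiplicity.

**Definition 1 (Cohesion matrix [1]).** The *cohesion matrix* is $\Gamma=-HDH$. Its entries are
$$\gamma(x,y)=\bar d(\{x\},\Omega)+\bar d(\{y\},\Omega)-\bar d(\Omega,\Omega)-d(x,y).$$

Let $V_0$ be the space of vectors in $\mathbb R^\Omega$ whose entries sum to zero. On $V_0$ we use the *cohesion form*
$$\langle u,v\rangle=\tfrac12u^T\Gamma v=-\tfrac12u^TDv.\tag{2}$$
The *positive index* of a form is the largest dimension of a subspace on which it is positive definite. As $\Gamma\mathbf 1=0$, the positive index of (2) is $p$.

Expanding (2) gives
$$\langle \mathbf e_x-\mathbf e_y,\mathbf e_z-\mathbf e_w\rangle=\tfrac12\big(d(x,w)-d(y,w)\big)+\tfrac12\big(d(y,z)-d(x,z)\big).\tag{3}$$
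By the triangular inequality, each difference on the right has absolute value at most $d(x,y)$. Hence
$$\Phi(\mathbf e_x-\mathbf e_y)=d(x,y),\qquad |\langle \mathbf e_x-\mathbf e_y,\mathbf e_z-\mathbf e_w\rangle|\le d(x,y).\tag{4}$$

### B. A packing lemma

The Cauchy–Schwarz inequality fails for indefinite forms. Property (4) is our substitute for it, and we state it in a more flexible form.

**Definition 2 (Dominant family).** Let $V$ be a finite-dimensional real vector space with a symmetric bilinear form, and let $\kappa\ge1$. A family $z_1,\dots,z_m\in V$ is *$\kappa$-dominant* if $\Phi(z_i-z_j)>0$ for $i\ne j$ and
$$|\langle z_i-z_j,z_k-z_l\rangle|\le\kappa\,\Phi(z_i-z_j)\quad\text{for all }i,j,k,l.\tag{5}$$

The next lemma, proved in Appendix A, underlies all of our lower bounds.

**Lemma 3 (Packing).** Let $z_1,\dots,z_m$ be $\kappa$-dominant for a form of positive index $p$, and put $b=1+2\kappa$.

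(i) If each of $u_0,\dots,u_{T-1}$ is a difference $z_i-z_j$, possibly zero, then
$$\Phi\Big(\sum_{t=0}^{T-1}b^tu_t\Big)\ge\sum_{t=0}^{T-1}b^t\,\Phi(u_t).\tag{6}$$

(ii) $m\le b^p$.

To see the idea, take $\kappa=1$. Danzer and Grünbaum place a half-size copy of the convex hull at each point and compare volumes. For an indefinite form, these copies still have disjoint interiors in dimension $p+q$, which gives (1). Their argument does not prevent overlaps once the negative coordinates are deleted.

We replace the convex hull by the set of base-three expansions whose digits are the $z_i$. By (6), $\Phi$ is positive on the difference of any two distinct expansions. Deleting the negative coordinates can only increase $\Phi$, so the expansions remain separated in $\mathbb R^p$. Counting them, as one does for a self-similar set [14], gives $\log_3m\le p$.

### C. The logarithmic law

**Theorem 4.** For every metric space with $n$ points:

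(i) The cohesion matrix has at least $\log_3n$ positive eigenvalues. That is, $n\le3^p$.

(ii) The distance matrix has at least $\log_3n$ negative eigenvalues.

**Proof.** By (4), the vectors $\mathbf e_x-\frac1n\mathbf 1$, $x\in\Omega$, form a $1$-dominant family in $V_0$. Lemma 3(ii) gives (i). By (2), $D$ is negative definite on a subspace of dimension $p$, which gives (ii). ∎

The order $\log n$ is the correct one. If $d$ is the squared Euclidean distance on a subset of $\mathbb R^k$, then $\Gamma$ is twice the Gram matrix of the centered points, so it has rank at most $k$. This applies to the Hamming distance on any $n$ points of $\{0,1\}^k$ with $k=\lceil\log_2n\rceil$. Part (ii) holds in particular for every connected graph, and the hypercube graph has exactly $\log_2n$ negative distance eigenvalues.

Theorem 4 also narrows the classification problem of [6] for every $n\ge3$. By [7] and [6, Lemma 2.11], each pair $(p,q)$ with $p\ge1+\log_2(n-1)$ and $p+q\le n-1$ occurs. We now know that no pair with $p<\log_3n$ occurs. In particular, $q\le3^p-p-1$ always holds.

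The following examples show that the negative eigenvalues need not be small, and that the triangular inequality is needed exactly.

**Example 5 (Almost all eigenvalues equal to $-1$).** Let $L=\lceil100\ln n\rceil$, and choose $n$ independent uniform words in $\{0,1\}^L$. By Hoeffding's inequality, the Hamming distance $h$ of a given pair lies outside $[2L/5,3L/5]$ with probability at most $2\exp(-L/50)\le2/n^2$. So for some choice, all pairs lie in that range.

Put $d=5h/L-1$ for distinct words. All these distances lie in $[1,2]$, so $d$ is a metric. Its cohesion matrix is $(5/L)\Gamma_h-H$, where the cohesion matrix $\Gamma_h$ of $h$ has rank at most $L$. Thus at least $n-1-L$ eigenvalues equal $-1$.

**Example 6 (A relaxed triangular inequality).** Take the points $R,R^2,\dots,R^n$ on the line, with $R>1$ and $d(x,y)=(x-y)^2$. Then $p=1$. In every triangle, the longest side is at most $(1-1/R)^{-2}$ times the second longest. Given $\eta>0$, a large $R$ therefore ensures
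$$d(x,y)\le(1+\eta)\big(d(x,z)+d(z,y)\big)$$
for all $x,y,z$, whatever $n$ is.

## III. Large eigenvalues and separated groups

### A. Separated groups

A positive eigenvalue matters little in practice if it is tiny. We therefore count the eigenvalues above a threshold $\sigma$, and we allow groups in place of single points. The proof is deferred to Appendix B.

**Theorem 7.** Let $S_1,\dots,S_K$ be disjoint nonempty subsets of $\Omega$, and let $\sigma\ge0$ and $0\le\theta<1$. Put $t_k=\bar d(S_k,S_k)+\sigma/|S_k|$, and suppose that
$$\frac{t_i+t_j}{2}\le\theta\,\bar d(S_i,S_j)\quad\text{for all }i\ne j.\tag{7}$$
Then the number of eigenvalues of $\Gamma$ larger than $\sigma$ is at least
$$\frac{\log K}{\log\big((3-\theta)/(1-\theta)\big)}.$$

With $\sigma=0$ and $\theta=1$, condition (7) is the criterion in [1] for $S_i$ and $S_j$ to be clusters of $S_i\cup S_j$. Theorem 7 asks for that criterion with a margin. Taking $\theta=1/2$ gives two simple cases.

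**Corollary 8.** Let $r>0$.

(i) If $\Omega$ contains $K$ points at mutual distances at least $r$, then at least $\log_5K$ eigenvalues of $\Gamma$ exceed $r/2$.

(ii) Suppose that $\Omega$ contains $K$ disjoint sets of at least $m$ points each, with $\bar d(S_k,S_k)\le r/4$ for all $k$ and $\bar d(S_i,S_j)\ge r$ for $i\ne j$. Then at least $\log_5K$ eigenvalues of $\Gamma$ exceed $mr/4$.

**Example 9 (Groups at the corners of a cube).** Place $m$ points at each of the $K=2^k$ vertices of $\{0,1\}^k$. Let the distance between distinct points be $1/4$ plus the Hamming distance of their vertices. Corollary 8(ii) applies with $r=1$. Here $\Gamma$ is $H/4$ plus a matrix of rank $k$, so at most $\log_2K$ eigenvalues exceed $1/4$. The logarithm in Corollary 8 thus cannot be improved, and the number of large eigenvalues can be exponentially smaller than the number of groups.

### B. Similarity matrices

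The packing lemma also applies when the data are given as similarities. For fixed $\theta$, it strengthens the logarithmic rank bound for perturbed identity matrices [10], in the symmetric case, to a bound on the positive eigenvalues alone.

**Corollary 10.** Let $G$ be a real symmetric $n\times n$ matrix with unit diagonal and all other entries in $[-\theta,\theta]$, where $0\le\theta<1$. Then $G$ has at least $\log n/\log\frac{3+\theta}{1-\theta}$ positive eigenvalues.

**Proof.** Use the form $u^TGv$ on $\mathbb R^n$. For $i\ne j$, we have $\Phi(\mathbf e_i-\mathbf e_j)\ge2(1-\theta)$ and $|\langle \mathbf e_i-\mathbf e_j,\mathbf e_k-\mathbf e_l\rangle|\le2(1+\theta)$. Apply Lemma 3(ii) with $\kappa=(1+\theta)/(1-\theta)$. ∎

## IV. Between $K$-sets and $K$-means

For an exponent $s>0$, consider the objective
$$\sum_{k=1}^K\frac1{|S_k|}\sum_{x,y\in S_k}d(x,y)^s.$$
For $s=1$ this is the $K$-sets objective of [1]. For $s=2$ and Euclidean data, it is twice the $K$-means objective. The corresponding kernel is
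$$\Gamma_s=-HD_sH,\qquad D_s=\big(d(x,y)^s\big)_{x,y\in\Omega}.$$

If $s\le1$, then $d^s$ is a metric and Theorem 4 applies. If $s=2$, any number of points on a line give just one positive eigenvalue. In between, $d^s$ satisfies a relaxed triangular inequality, which by Example 6 is not enough on its own. The next theorem settles this range. Its two parts are proved in Appendices C and D.

**Theorem 11.** Let $1\le s\le2$ and $n\ge2$.

(i) For every metric space with $n$ points, the number of positive eigenvalues of $\Gamma_s$ is at least
$$\max\Big\{1,\ \frac{2-s}{113}\log_2n\Big\}.$$

(ii) There is a metric space with $n$ points for which $\Gamma_s$ is positive semi-definite and has rank at most $C\big(1+(2-s)\log_2n\big)$. Here $C$ is an absolute constant.

Hence the least possible number of positive eigenvalues is $\Theta(1+(2-s)\log n)$. It stays bounded as $n$ grows if and only if $2-s=O(1/\log n)$.

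For $s>1$, the data points need not form a dominant family with bounded $\kappa$. In part (i) we build such a family from separated subsets of a nested sequence of balls, each rescaled to unit size. Scales that are about $16/(2-s)$ doublings apart are nearly orthogonal, and this accounts for the factor $2-s$. Part (ii) shows that a constant number of dimensions can indeed hold on the order of $1/(2-s)$ scales.

## V. Conclusions

The triangular inequality forces a cohesion matrix on $n$ points to have $\log_3n$ positive eigenvalues, and it does not force more than $\lceil\log_2n\rceil$. Well separated groups force logarithmically many large eigenvalues. For powers of the metric, the law persists up to the $K$-means exponent, with a coefficient proportional to $2-s$.

Three questions remain open.

(i) *The exact base.* We have not determined whether $3$ can be lowered to $2$. The bound $n\le2^p$ holds when $q=0$ [5] and when $p\le3$ [6], and we know of no space that violates it. A smaller base cannot simply be substituted in (6). In the complete bipartite graph with sides $\{x_t\}$ and $\{y_t\}$, the vectors $u_t=\mathbf e_{x_t}-\mathbf e_{y_t}$ satisfy
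$$\Phi\Big(\sum_{t<T}b^tu_t\Big)=2\sum_{t<T}b^{2t}-\Big(\sum_{t<T}b^t\Big)^2,$$
which is negative for large $T$ whenever $1<b<3$.

(ii) *Graphs.* Does every connected graph on $n$ vertices have at least $\log_2n$ negative distance eigenvalues?

(iii) *Small exponents.* As $s\to0$, one expects the coefficient of $\log n$ to grow, as it does in the rank bounds of [10]. Its order is not determined here.

## References

[1] C.-S. Chang, W. Liao, Y.-S. Chen and L.-H. Liou, "A mathematical theory for clustering in metric spaces," arXiv:1509.07755, 2015.

[2] I. J. Schoenberg, "Remarks to Maurice Fréchet's article 'Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert'," *Ann. of Math.*, vol. 36, 1935.

[3] E. Pękalska and R. P. W. Duin, *The Dissimilarity Representation for Pattern Recognition*. World Scientific, 2005.

[4] V. Roth, J. Laub, M. Kawanabe and J. M. Buhmann, "Optimal cluster preserving embedding of nonmetric proximity data," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

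[5] L. Danzer and B. Grünbaum, "Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee," *Math. Z.*, vol. 79, 1962.

[6] K. Gomi, "Excess inertia of finite metric spaces," arXiv:2610.18132, 2026.

[7] B. Gerencsér and V. Harangi, "Acute sets of exponentially optimal size," *Discrete Comput. Geom.*, vol. 62, 2019.

[8] R. L. Graham and L. Lovász, "Distance matrix polynomials of trees," *Adv. Math.*, vol. 29, 1978.

[9] J. Azarija, "A short note on a short remark of Graham and Lovász," *Discrete Math.*, vol. 315, 2014.

[10] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[11] G. J. Székely and M. L. Rizzo, "Hierarchical clustering via joint between-within distances: extending Ward's minimum variance method," *J. Classification*, vol. 22, 2005.

[12] A. Kroshnin, T. Ma and E. Stepanov, "On the signature of squared distance matrices of metric measure spaces," arXiv:2508.07340, 2025.

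[13] E. Le Donne, T. Rajala and E. Walsberg, "Isometric embeddings of snowflakes into finite-dimensional Banach spaces," arXiv:1609.03377, 2016.

[14] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[15] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[16] P. Erdős and Z. Füredi, "The greatest angle among $n$ points in the $d$-dimensional Euclidean space," *Ann. Discrete Math.*, vol. 17, 1983.

## Appendix A

**Proof of Lemma 3.**

(i) For $l<t$, condition (5) gives $\langle u_t,u_l\rangle\ge-\kappa\Phi(u_t)$. Since $2\kappa=b-1$,
$$
\begin{aligned}
\Phi\Big(\sum_tb^tu_t\Big)&=\sum_tb^{2t}\Phi(u_t)+2\sum_t\sum_{l<t}b^{t+l}\langle u_t,u_l\rangle\\
&\ge\sum_tb^t\Phi(u_t)\Big(b^t-(b-1)\sum_{l=0}^{t-1}b^l\Big)\\
&=\sum_tb^t\Phi(u_t).
\end{aligned}
$$

(ii) We may assume $m\ge2$. Then $\delta=\min_{i\ne j}\Phi(z_i-z_j)$ is positive, and so $p\ge1$. Diagonalizing the form and keeping its positive squares gives a linear map $\pi:V\to\mathbb R^p$ such that
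$$\Phi(u)\le\|\pi u\|^2\quad\text{for all }u\in V.\tag{8}$$
Let $M=\max_i\|\pi z_i\|$. To each word $w=(w_0,\dots,w_{T-1})\in\{1,\dots,m\}^T$, assign the point
$$y_w=\pi\Big(\sum_{t=0}^{T-1}b^tz_{w_t}\Big)\in\mathbb R^p.$$
Its norm is at most $Mb^T$. For $w\ne w'$, (8) and (6) give
$$\|y_w-y_{w'}\|^2\ge\sum_tb^t\,\Phi(z_{w_t}-z_{w'_t})\ge\delta.$$

The $m^T$ open balls of radius $\sqrt\delta/2$ around these points are therefore disjoint. They lie in a ball of radius $Mb^T+\sqrt\delta/2$. Comparing volumes,
$$m^T\le\Big(1+\frac{2Mb^T}{\sqrt\delta}\Big)^p.$$
Neither $M$ nor $\delta$ depends on $T$. Taking $T$-th roots and letting $T\to\infty$ gives $m\le b^p$. ∎

## Appendix B

**Proof of Theorem 7.**

On $V_0$, use the form
$$\langle u,v\rangle=\tfrac12u^T(\Gamma-\sigma I)v=-\tfrac12u^T(D+\sigma I)v.$$
Since $\Gamma\mathbf 1=0$ and $\sigma\ge0$, its positive index is the number of eigenvalues of $\Gamma$ larger than $\sigma$.

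Let $\mu_k=|S_k|^{-1}\sum_{x\in S_k}\mathbf e_x$ and $z_k=\mu_k-\frac1n\mathbf 1$. Put $c_{ij}=\mu_i^T(D+\sigma I)\mu_j$. The sets are disjoint, so $c_{ij}=\bar d(S_i,S_j)>0$ for $i\ne j$, while $c_{ii}=t_i$.

Fix $i\ne j$. By (7),
$$\Phi(z_i-z_j)=c_{ij}-\frac{t_i+t_j}{2}\ge(1-\theta)c_{ij}>0.\tag{9}$$
Writing $h_k=c_{ik}-c_{jk}$, we also have
$$\langle z_i-z_j,z_k-z_l\rangle=\tfrac12(h_l-h_k).\tag{10}$$

We claim that $|h_k|\le c_{ij}$ for every $k$. For $k\notin\{i,j\}$, this follows by averaging $|d(x,z)-d(y,z)|\le d(x,y)$ over $x\in S_i$, $y\in S_j$ and $z\in S_k$. For $k=i$, we have $h_i=t_i-c_{ij}$, and (7) gives $0\le t_i\le2c_{ij}$. The case $k=j$ is symmetric.

By (9) and (10), the family $z_1,\dots,z_K$ is $\kappa$-dominant with $\kappa=1/(1-\theta)$. Since $1+2\kappa=(3-\theta)/(1-\theta)$, Lemma 3(ii) completes the proof. ∎

## Appendix C

**Proof of Theorem 11(i).**

Use the form $\langle u,v\rangle=-\frac12u^TD_sv$ on $V_0$. Its positive index $p_s$ is the number of positive eigenvalues of $\Gamma_s$, and (3) holds with $d^s$ in place of $d$. As $\Phi(\mathbf e_x-\mathbf e_y)=d(x,y)^s>0$ for $x\ne y$, we have $p_s\ge1$. For the other bound, we may assume that $\varepsilon=2-s$ lies in $(0,1]$.

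*Step 1: separated sets in nested balls.* Choose integers $J_0\le J_1$ such that all nonzero distances lie in $[2^{J_0},4\cdot2^{J_1}]$. Put $B_{J_1}=\Omega$. For $j=J_1,J_1-1,\dots,J_0$, make the following choices.

- Let $A_j$ be a maximal subset of $B_j$ whose points are at mutual distances at least $2^j$.
- By maximality, the sets $\{x\in B_j:d(x,a)<2^j\}$ with $a\in A_j$ cover $B_j$. If $j>J_0$, let $B_{j-1}$ be one of them with the most points.

The sets $B_j$ are nested, and $B_j$ has diameter at most $4\cdot2^j$. Moreover, $|B_j|\le|A_j|\,|B_{j-1}|$ for $j>J_0$, and $A_{J_0}=B_{J_0}$. Hence
$$n\le\prod_{j=J_0}^{J_1}|A_j|.\tag{11}$$

*Step 2: distant scales are nearly orthogonal.* Let
$$U_j=\{2^{-js/2}(\mathbf e_x-\mathbf e_y):x,y\in A_j\}.$$
Every nonzero $u\in U_j$ has $\Phi(u)\ge1$.

Now let $i\le j$, $x,y\in A_i$ and $z,w\in A_j$. All four points lie in $B_j$. On $[0,4\cdot2^j]$, the function $t\mapsto t^s$ has Lipschitz constant $s(4\cdot2^j)^{s-1}\le8\cdot2^{j(s-1)}$. By (3) for $d^s$ and the triangular inequality for $d$,
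$$|\langle \mathbf e_x-\mathbf e_y,\mathbf e_z-\mathbf e_w\rangle|\le8\cdot2^{j(s-1)}d(x,y)\le32\cdot2^{j(s-1)+i}.$$
Multiplying by $2^{-(i+j)s/2}$ and using the symmetry of the form, we obtain
$$|\langle u,v\rangle|\le32\cdot2^{-|i-j|\varepsilon/2}\quad\text{for all }i,j\text{ and all }u\in U_i,\ v\in U_j.\tag{12}$$

*Step 3: a dominant family.* As in Assouad's embedding [15], we group the scales into residue classes. Let $L=\lceil16/\varepsilon\rceil\le17/\varepsilon$. By (11), some residue class $\mathcal J\subseteq\{J_0,\dots,J_1\}$ modulo $L$ satisfies $\prod_{j\in\mathcal J}|A_j|\ge n^{1/L}$. For each $i\in\mathcal J$,
$$\sum_{j\in\mathcal J,\ j\ne i}32\cdot2^{-|i-j|\varepsilon/2}\le64\sum_{t\ge1}256^{-t}=\frac{64}{255}<\frac13.\tag{13}$$

For each $a=(a_j)\in\prod_{j\in\mathcal J}A_j$, put
$$z_a=\sum_{j\in\mathcal J}2^{-js/2}\Big(\mathbf e_{a_j}-\frac1n\mathbf 1\Big).$$
Suppose that $a$ and $a'$ differ in $h\ge1$ positions. Then $z_a-z_{a'}=\sum_{i\in\mathcal J}u_i$ with $u_i\in U_i$, and exactly $h$ of the $u_i$ are nonzero. By (12) and (13),
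$$\Phi(z_a-z_{a'})=\sum_{i:\,u_i\ne0}\Big(\Phi(u_i)+\sum_{j\ne i}\langle u_i,u_j\rangle\Big)\ge\frac{2h}{3}.$$
Any difference $v$ of two members of the family is also a sum $\sum_{j\in\mathcal J}v_j$ with $v_j\in U_j$. The same estimates give
$$|\langle z_a-z_{a'},v\rangle|\le h\Big(32+\frac13\Big)=\frac{97h}{3}.$$

The family is thus $(97/2)$-dominant, and Lemma 3(ii) gives $n^{1/L}\le98^{p_s}$. Therefore
$$p_s\ge\frac{\varepsilon\log_2n}{17\log_298}\ge\frac{\varepsilon}{113}\log_2n.\qquad∎$$

## Appendix D

**Proof of Theorem 11(ii).**

For $s=2$, take $n$ points on a line. Otherwise put $\varepsilon=2-s$ and $\alpha=2/s-1$, so that $0<\alpha\le\varepsilon$.

We first construct $2^m$ points in a Euclidean space of fixed dimension on which $\|x-y\|^{1+\alpha}$ is a metric, with $m$ of order $1/\varepsilon$. Like the classical sets without large angles (see [16]), the construction uses a different direction at each scale.

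*Step 1: the construction.* Assouad's theorem [15] states that if $(X,d)$ is a doubling metric space, then $(X,d^{1/2})$ has a bi-Lipschitz embedding into some Euclidean space. Apply it to $[0,1]$, then rescale and translate. This gives absolute constants $N$ and $\lambda\ge1$ and a map $f:[0,1]\to\mathbb R^N$ with $f(0)=0$ and
$$\lambda^{-1}|t-t'|^{1/2}\le\|f(t)-f(t')\|\le|t-t'|^{1/2}.\tag{14}$$
Set
$$\rho=\frac1{20\lambda},\qquad c=\frac1{72\lambda^2\ln(18/\rho)},\qquad m=\max\{1,\lfloor c/\varepsilon\rfloor\}\ge\frac{c}{2\varepsilon}.$$
Let $g_j=f(j/m)$ for $1\le j\le m$, so that $\|g_j\|\le1$. Define
$$X=\Big\{\sum_{j=1}^m\omega_j\rho^j(1,g_j):\omega\in\{0,1\}^m\Big\}\subset\mathbb R^{1+N}.$$

*Step 2: lengths and angles.* Say that a vector has *level $j$* if it has the form
$$v=\pm\sum_{t=j}^m\beta_t\rho^t(1,g_t),\qquad\beta_j=1,\quad\beta_t\in[-1,1].$$
Such a vector can be written as $\pm\tau\rho^j(1,g)$, where $\tau=\sum_{t\ge j}\beta_t\rho^{t-j}\in[1/2,3/2]$ and
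$$g-g_j=\frac1\tau\sum_{t>j}\beta_t\rho^{t-j}(g_t-g_j).$$
By (14),
$$\|g-g_j\|\le2\sum_{l\ge1}\rho^l\sqrt{l/m}\le\frac{2\rho}{(1-\rho)^2\sqrt m}\le\frac1{4\lambda\sqrt m}.\tag{15}$$
In particular $\|g\|\le5/4$, so $1\le\|(1,g)\|^2\le3$. Hence
$$\rho^j/2\le\|v\|\le3\rho^j.\tag{16}$$
Two sums whose words $\omega$ first differ at position $j$ have a difference of level $j$. Thus $|X|=2^m$.

Next take vectors of levels $i<j$, parallel to $(1,g)$ and $(1,g')$, and let $\varphi$ be the angle between them. By (14) and (15),
$$\|g-g'\|\ge\frac1{2\lambda}\sqrt{\frac{j-i}{m}}.$$
Also,
$$(1+\|g\|^2)(1+\|g'\|^2)-(1+g^Tg')^2\ge\|g-g'\|^2.$$
It follows that $\sin^2\varphi\ge\|g-g'\|^2/9\ge(j-i)/(36\lambda^2m)$, and therefore
$$|\cos\varphi|\le\exp\Big(-\frac{j-i}{72\lambda^2m}\Big).\tag{17}$$

*Step 3: the triangular inequality.* If $m=1$, then $X$ has two points and there is nothing to check. If $m\ge2$, then $m\le c/\varepsilon\le c/\alpha$, so (17) gives
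$$|\cos\varphi|\le(\rho/18)^{\alpha(j-i)}\le18^{-\alpha}\rho^{\alpha(j-i)}.\tag{18}$$

Take three distinct points of $X$, and let $i$ be the first position at which their words do not all agree. Call the two points that agree there $x$ and $y$, and call the third $z$. Then $x-y$ has some level $j>i$. For every $\xi$ on the segment $[x,y]$, the vector $\xi-z$ has level $i$.

Move $\xi$ along this segment at unit speed. By (16), (18) and $1+\alpha\le3^\alpha$, the derivative of $\|\xi-z\|^{1+\alpha}$ has absolute value at most
$$(1+\alpha)(3\rho^i)^\alpha\,18^{-\alpha}\rho^{\alpha(j-i)}\le(\rho^j/2)^\alpha\le\|x-y\|^\alpha.$$
Integrating along the segment yields
$$\Big|\,\|x-z\|^{1+\alpha}-\|y-z\|^{1+\alpha}\Big|\le\|x-y\|^{1+\alpha}.$$
This gives two of the three triangular inequalities. The third holds because $\|x-y\|\le3\rho^j<\rho^i/2\le\|x-z\|$. So $\|x-y\|^{1+\alpha}=\|x-y\|^{2/s}$ is a metric on $X$.

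*Step 4: products.* Let $\ell=\lceil(\log_2n)/m\rceil$, and let $\Omega$ consist of any $n$ points of $X^\ell\subset\mathbb R^{(N+1)\ell}$. For $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$ in $\Omega$, put
$$d(x,y)=\|x-y\|^{2/s}=\Big(\sum_{k=1}^\ell\big(\|x_k-y_k\|^{2/s}\big)^s\Big)^{1/s}.$$
Since $s\ge1$, Step 3 and Minkowski's inequality show that $d$ is a metric.

Its $s$-th power is the squared Euclidean distance, so $\Gamma_s$ is twice the Gram matrix of the centered points. Hence $\Gamma_s$ is positive semi-definite, and its rank is at most
$$(N+1)\ell\le(N+1)\Big(1+\frac2c\,(2-s)\log_2n\Big).$$
As $N$ and $c$ are absolute constants, the proof is complete. ∎
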